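\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Cf}{\mathcal{C}}
\newcommand{\Cex}{\mathcal{C}_{\mathrm{ex}}}
\newcommand{\Clin}{\mathcal{C}_{\mathrm{lin}}}

\begin{document}

\title{Linear Exact-Repair Capacity of Clustered Distributed Storage with Abundant Intra-Cluster Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A clustered distributed storage system keeps a file on $n$ nodes, grouped into clusters of size $n_I$, so that any $k$ nodes recover the file. The capacity found by Sohn, Choi, Yoon and Moon allows a repaired node to differ from the node it replaces. This paper considers exact repair, when all surviving nodes help and traffic inside a cluster is unrestricted. For linear codes, the trade-off between node storage and cross-cluster repair bandwidth is obtained in closed form for all $n_I\le k<n$. It has $\lfloor k/n_I\rfloor+1$ corner points, which lead from a locally repairable code to a maximum-distance-separable code, and each is attained by an explicit construction. For arbitrary codes, linear or not, exact repair is shown to reach the functional-repair capacity if and only if the ratio of cross-cluster bandwidth to node size lies outside an explicit interval. These results give the minimum-storage point of linear codes for cross- to intra-cluster bandwidth ratios between $0$ and $1/(n-k)$, the range not covered by earlier constructions. Nonlinear codes are shown to give no gain when $k<4n_I$. For larger $k$, this is left open on the middle part of the trade-off.
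\end{abstract}

\section{Introduction}

Data centers protect files against disk failures by spreading coded data over many storage nodes. Rebuilding a failed node requires a download from the surviving nodes, and Dimakis et al.\ \cite{dimakis} found the trade-off between this download and the node size. Their model treats all links alike. In practice the nodes sit in racks, and bandwidth between racks is much scarcer than bandwidth inside a rack.

Sohn, Choi, Yoon and Moon \cite{sohn,sohnJ} modeled this imbalance by a \emph{clustered} distributed storage system (DSS). Each node stores $\alpha$ symbols. A newcomer receives $\beta_I$ symbols from each node of its own cluster and $\beta_c$ symbols from every other node. They computed the capacity of this system and showed how extra storage can be spent to reduce cross-cluster traffic, down to zero.

That capacity is for \emph{functional} repair, in which the stored data change after every failure. Deployed systems normally require \emph{exact} repair, which restores the lost data. Sohn, Choi and Moon \cite{sohnC} built exact codes at the minimum-bandwidth point. At the minimum-storage point they did so for $\kappa=\beta_c/\beta_I$ equal to $0$ or at least $1/(n-k)$. To our knowledge the range $0<\kappa<1/(n-k)$ has remained open. This is the range in which storage is actually traded for cross-cluster traffic.

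\hspace*{6pt}\textit{Main Contributions:} We study exact repair in the model of \cite{sohn} when intra-cluster bandwidth is abundant, that is, $\beta_I=\alpha$. Let $n_I\le k<n$, and write $t=n-k$ and $q=\lfloor k/n_I\rfloor$.

First, the capacity of linear exact-repair codes is determined for all such parameters (Theorem~\ref{thm:main}). It equals $(k-q)\alpha$ plus the linear capacity of a non-clustered system with $q+t$ nodes, any $q$ of which recover the file. Each corner point is attained by a code given by two parity-check equations in a graded algebra. The node size is at most $t^q$, and any field $\F$ with $|\F|>n$ and $n_I$ dividing $|\F|-1$ can be used.

Second, for arbitrary codes, exact repair achieves the capacity of \cite{sohn} if and only if
\begin{equation*}
\frac{\beta_c}{\alpha}\le\frac1{t+q-1}\qquad\text{or}\qquad
\frac{\beta_c}{\alpha}\ge\frac{1+t+\dots+t^{q-2}}{1+t+\dots+t^{q-1}}
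\end{equation*}
(Theorem~\ref{thm:nonlinear}). The linear trade-off is also shown to be optimal among all codes on its first segment and its last two segments, and hence everywhere when $q\le3$.

Third, these results give the minimum-storage point of linear codes for every $\kappa$ in the open range, and they decide for all codes when the functional minimum-storage point can be reached. They also exhibit operating points at which intra-cluster bandwidth is useless for functional repair but strictly useful for exact repair.

\hspace*{6pt}\textit{Related works:} For non-clustered systems, exact repair is known to lose against functional repair \cite{shah,tian433}. Cascade codes \cite{cascade} and moulin codes \cite{moulin} attain the best known exact trade-off, and Tian \cite{tianLin} recently proved it optimal among linear codes. These results are the case $n_I=1$ of Theorem~\ref{thm:main}. Optimality among all codes was shown in \cite{tianIT} when the number of helpers is $k$, and in \cite{mohajer} for $k=4$. The endpoint $\beta_c=0$ of our trade-off is the setting of locally repairable codes \cite{gopalan,papa,tamo}.

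Our proofs build on several of these works. The construction combines an algebraic form of the moulin codes \cite{moulin} with the evaluation points of Tamo and Barg \cite{tamo}. The device of letting a few helpers send all their data was used in \cite{rawat} to reduce the node size of MDS codes. The linear converse adapts Tian's Vandermonde lifting and uses his deletion inequality \cite{tianLin}. His theorem cannot simply be applied to a subsystem: if $q+t$ exceeds the number of clusters, any $q+t$ nodes include two that may exchange their whole contents. The converse for arbitrary codes uses conditionally independent auxiliary variables, an idea brought to this problem in \cite{tianIT} and developed in \cite{mohajer}.

Other clustered models \cite{prakash,hou,chen} let a helper cluster combine the contents of its nodes before transmitting. There is no such relay in \cite{sohn} or here, and the resulting trade-offs are different.

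\hspace*{6pt}\textit{Organization:} Section II recalls the two notions of repair, and Section III states the model. Section IV gives the construction, the converse bounds and the two theorems. Section V discusses the feasible resources, and Section VI concludes.

\section{Background}

\subsection{Functional and Exact Repair}
A DSS must satisfy two requirements: any $k$ of its $n$ nodes recover the file, and a failed node can be replaced using limited downloads from the others. Under functional repair, the newcomer may store anything that preserves these requirements. The largest file size is then the minimum cut over all information flow graphs \cite{dimakis}. Under exact repair, the newcomer must reproduce the lost content. The minimum cut is still an upper bound, but it need not be achievable.

\subsection{Overlap of Repair Messages}
Under exact repair, a helper computes its messages for all possible newcomers from one fixed content. These messages may be forced to share information, and a cut that counts them separately then overestimates the flow. Both converse proofs below measure this overlap.

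We write $x^+=\max\{x,0\}$ and $0^0=1$. Empty sums are zero, and $\binom ab=0$ for $b>a\ge0$.

\section{System Model}

\subsection{Clustered DSS with Exact Repair}
The $n$ nodes form $L$ clusters of $n_I=n/L$ nodes each. As in \cite{sohn}, all $n-1$ surviving nodes take part in a repair. We assume $n_I\le k<n$ and put
\begin{equation*}
t=n-k,\qquad q=\lfloor k/n_I\rfloor,
\end{equation*}
so that $t\ge1$ and $1\le q\le L-1$. The case $n_I=1$ is the non-clustered system.

\begin{definition}
An exact-repair code with parameters $(\M,\alpha,\beta_I,\beta_c)$ consists of a file $F$, uniform on a finite set with $H(F)=\M$, node contents $X_i$ which are functions of $F$, and messages $S_{j\to i}$ $(j\ne i)$ which are functions of $X_j$, such that:
\begin{enumerate}
\item any $k$ node contents determine $F$;
\item the messages $(S_{j\to i})_{j\ne i}$ determine $X_i$;
\item $H(X_i)\le\alpha$, and $H(S_{j\to i})$ is at most $\beta_I$ if $i$ and $j$ share a cluster and at most $\beta_c$ otherwise.
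\end{enumerate}
The code is linear if all these maps are linear over a finite field. Entropies are then ranks.
\end{definition}

The repair bandwidths are $\gamma_I=(n_I-1)\beta_I$ and $\gamma_c=(n-n_I)\beta_c$. A helper cannot send more than it stores, so we take $0\le\beta_c\le\beta_I\le\alpha$.

\subsection{Problem Formulation}
Let $\Cex(\alpha,\beta_I,\beta_c)$ be the supremum of all $\M$ such that some positive multiple of $(\M,\alpha,\beta_I,\beta_c)$ is the parameter tuple of an exact-repair code. Define $\Clin$ in the same way for linear codes, and let $\Cf$ be the functional-repair capacity of \cite{sohn}. Then $\Clin\le\Cex\le\Cf$.

Our aim is to find these quantities when $\beta_I=\alpha$, in which case $\kappa=\beta_c/\alpha$. It is convenient to use
\begin{equation}\label{eq:eD}
e=\alpha-t\beta_c,\qquad D=k\alpha-\M .
\end{equation}
Here $D$ is the redundancy inside a set of $k$ nodes, and $e$ is the part of a node which the $t$ nodes outside that set cannot supply over cross-cluster links. For $\beta_I=\alpha$, Theorem 1 of \cite{sohn} reads
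\begin{equation}\label{eq:cut}
\Cf=(k-q)\alpha+\sum_{j=0}^{q-1}\min\{\alpha,(t+j)\beta_c\}
=k\alpha-\sum_{j=0}^{q-1}(e-j\beta_c)^+ .
\end{equation}

\section{Exact-Repair Capacity of Clustered DSS}

Throughout this section $\beta_I=\alpha$. We first define the corner points and the overlap function. Lemma~\ref{lem:code} then constructs a code at each corner point, and Lemma~\ref{lem:converse} gives the matching bounds.

\subsection{Corner points, transversal pairs and overlap}

\begin{definition}
For $\mu\ge0$, let
\begin{equation*}
a_\mu=\sum_{j=0}^{\mu}(t-1)^{\mu-j}\binom qj,\qquad
b_\mu=\sum_{j=1}^{\mu}(t-1)^{\mu-j}\binom{q-1}{j-1}.
\end{equation*}
For $0\le\mu\le q$, the $\mu$-th corner point is
\begin{equation*}
(\alpha,\beta_c,\M)=\Big(a_\mu,\ b_\mu,\ ka_\mu-\binom q{\mu+1}\Big),
\end{equation*}
and $\kappa_\mu=b_\mu/a_\mu$. For $1\le w\le q-1$, let
\begin{equation}\label{eq:lambda}
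\lambda_w=\sum_{j=2}^{w+1}t^{j-2}\binom{w-1}{j-2}\Big/\binom qj .
\end{equation}
\end{definition}

The numbers $a_\mu,b_\mu$ are the parameters of the cascade codes \cite{cascade} on $q+t$ nodes with recovery threshold $q$.

\begin{prop}\label{prop:corner}
\emph{(a)} $a_{\mu+1}=(t-1)a_\mu+\binom q{\mu+1}$, \ $b_\mu+b_{\mu+1}=a_\mu$, \ and \ $a_\mu-tb_\mu=\binom{q-1}\mu$.

\emph{(b)} $0=\kappa_0<\kappa_1<\dots<\kappa_q=1/t$.

\emph{(c)} For $0\le\mu\le q-1$,
\begin{equation}\label{eq:bmu}
b_\mu=\sum_{j=2}^{\mu+1}t^{j-2}\binom{q-j}{\mu+1-j}
=\binom q{\mu+1}\sum_{w=1}^{\mu}\lambda_w(\mu+1-w).
\end{equation}
\end{prop}

\begin{proof}
Part (a) follows from the generating functions
\begin{equation*}
\sum_\mu a_\mu x^\mu=\frac{(1+x)^q}{1-(t-1)x},\qquad
\sum_\mu b_\mu x^\mu=\frac{x(1+x)^{q-1}}{1-(t-1)x}.
\end{equation*}
They also give $b_{\mu+1}=(t-1)b_\mu+\frac{\mu+1}q\binom q{\mu+1}$. So, for $\mu<q$, $\kappa_{\mu+1}$ is a weighted average of $\kappa_\mu$ and $(\mu+1)/q$ with positive weight on the latter. By induction $\kappa_\mu\le\mu/q$ and $\kappa_{\mu+1}>\kappa_\mu$. Since $a_q=tb_q$, this proves (b).

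The first equality in (c) follows by expanding $1/(1-(t-1)x)=\sum_{p\ge0}t^px^p(1+x)^{-p-1}$ and putting $j=p+2$. The second follows from $\sum_{w=1}^{\mu}\binom{w-1}{j-2}(\mu+1-w)=\binom{\mu+1}j$ and $\binom q{\mu+1}\binom{\mu+1}j=\binom qj\binom{q-j}{\mu+1-j}$.
\end{proof}

Thus $e=\binom{q-1}\mu$ and $D=\binom q{\mu+1}$ at the $\mu$-th corner point, and $qe=(\mu+1)D$ there.

\begin{definition}
A pair $(j,I)$, consisting of a node $j$ and a set $I$ of $s$ nodes, is a transversal pair of size $s$ if these $s+1$ nodes lie in distinct clusters.
\end{definition}

Both converses use the following \emph{selection}. Let $K$ be a set of $k$ nodes containing $q$ whole clusters, which is the horizontal selection of \cite{sohn}. Let $P$ be the set of the other $t$ nodes. Pick one node from each of the $q$ clusters, call these $i_1,\dots,i_q$, and put $I_h=\{i_1,\dots,i_h\}$.

The pairs $(i_{h+1},I_h)$, and the pairs $(p,I_s)$ with $p\in P$, are transversal. The permutations of the nodes that map clusters to clusters act transitively on the transversal pairs of each size. So, if a uniformly random such permutation is applied to the selection, each of these pairs becomes uniform among the transversal pairs of its size. We call this \emph{averaging over selections}. It identifies the average overlap at a helper in $P$ with the average overlap at a helper in $K$.

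Now fix a linear code over $\F$, with integers $\beta_c\le\alpha$. Pad each node with zeros to length $\alpha$, and let $A_j$ be the $\alpha$-dimensional space of linear forms on node $j$. For $i,j$ in different clusters, let $B_{ji}\subseteq A_j$ be a subspace of dimension exactly $\beta_c$ containing the forms that $j$ sends to $i$. Extending the field changes no rank, so we may choose distinct elements $z_1,\dots,z_n\in\F$.

\begin{definition}
For a transversal pair $(j,I)$ and an integer $w\ge0$, the overlap $G_j(I,w)$ is the dimension of
\begin{equation}\label{eq:Tw}
T_w=\Big\{(x_i)_{i\in I}\in\bigoplus_{i\in I}B_{ji}\ :\ \sum_{i\in I}z_i^ax_i=0\ \text{ for }0\le a<w\Big\}.
\end{equation}
For $0\le s\le q$, $G(s,w)$ is its average over all transversal pairs of size $s$.
\end{definition}

We have $G\ge0$ and $G(s,0)=s\beta_c$. With $v_i=(1,z_i,\dots,z_i^{w-1})\in\F^w$, the rank--nullity theorem gives
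\begin{equation}\label{eq:lift}
\dim\sum_{i\in I}B_{ji}\otimes v_i=|I|\beta_c-G_j(I,w).
\end{equation}
The next proposition is a clustered form of the ordered repair inequality of \cite{tianLin}.

\begin{prop}\label{prop:ordered}
For $1\le s\le q$ and $w\ge1$,
\begin{equation}\label{eq:ordered}
se-wD+t\,G(s,w)\le\sum_{h=0}^{s-1}\big[G(h,w-1)-G(h,w)\big].
\end{equation}
\end{prop}

\begin{proof}
Let $N\subseteq\bigoplus_jA_j$ be the space of parity checks of the code, and let $\pi_j:N\to A_j$ be the projections. Exact repair of node $i$ gives a subspace $H_i\subseteq N$ such that $\pi_i:H_i\to A_i$ is bijective and $\pi_j(H_i)\subseteq B_{ji}$ for every $j$ outside the cluster of $i$. Fix a selection. Since $K$ determines the file, the checks that vanish on $P$ form a space of dimension $k\alpha-\M=D$.

Let $Q_h=\sum_{i\in I_h}H_i\otimes v_i\subseteq N\otimes\F^w$. Project $Q_s$ onto the nodes of $P$. The kernel has dimension at most $wD$, so by \eqref{eq:lift},
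\begin{equation}\label{eq:upper}
\dim Q_s\le wD+\sum_{p\in P}\big[s\beta_c-G_p(I_s,w)\big].
\end{equation}

For a lower bound, let $j=i_{h+1}$ and $B=\sum_{i\in I_h}B_{ji}\otimes v_i$. The projection onto node $j$ maps $(H_j\otimes v_j)\cap Q_h$ injectively into $(A_j\otimes v_j)\cap B$. Consider the map $\F^w\to\F^{w-1}$ given by $(y_a)_a\mapsto(y_{a+1}-z_jy_a)_a$. Its kernel is spanned by $v_j$, and it sends $v_i$ to a nonzero multiple of $(1,z_i,\dots,z_i^{w-2})$ for $i\neq j$. Applying it to $B$ and using \eqref{eq:lift} for $w$ and $w-1$, we find that $(A_j\otimes v_j)\cap B$ has dimension $G_j(I_h,w-1)-G_j(I_h,w)$. Hence
\begin{equation*}
\dim Q_{h+1}-\dim Q_h\ge\alpha-\big[G_j(I_h,w-1)-G_j(I_h,w)\big].
\end{equation*}
Sum over $0\le h<s$, compare with \eqref{eq:upper}, and average over selections.
\end{proof}

The second property of the overlap is Tian's deletion inequality \cite[Lemma 3]{tianLin}. We include its proof for completeness.

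\begin{prop}\label{prop:deletion}
For $1\le s\le q$ and $w\ge1$,
\begin{equation}\label{eq:deletion}
s\,G(s-1,w)\le(s-w-1)\,G(s,w)+w\,G(s,w+1).
\end{equation}
\end{prop}

\begin{proof}
Fix a transversal pair $(j,I)$ of size $s$, and let $\zeta$ multiply the $i$-th coordinate in \eqref{eq:Tw} by $z_i$. For $1\le a\le w$, the space $T_w+\zeta T_w+\dots+\zeta^{a-1}T_w$ lies in $T_{w-a+1}$. For $x\in T_w$, we have $\zeta^ax\in T_{w-a+1}$ only if $x\in T_{w+1}$. Therefore
\begin{equation*}
\dim(T_w+\zeta T_w+\dots+\zeta^wT_w)\ge\dim T_w+w(\dim T_w-\dim T_{w+1}).
\end{equation*}
The space on the left lies in the direct sum of the $s$ coordinate projections of $T_w$. The $i$-th projection has dimension $G_j(I,w)-G_j(I\setminus\{i\},w)$. Averaging over $(j,I)$ gives $s[G(s,w)-G(s-1,w)]\ge(w+1)G(s,w)-wG(s,w+1)$.
\end{proof}

\subsection{Two Lemmas for the Main Theorem}

\begin{lemma}\label{lem:code}
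Let $\F$ be a finite field with $|\F|>n$ such that $n_I$ divides $|\F|-1$. For each $0\le\mu\le q$, there is a linear exact-repair code over $\F$ with $\alpha=\beta_I=a_\mu$, $\beta_c=b_\mu$ and $\M\ge ka_\mu-\binom q{\mu+1}$.
\end{lemma}

\begin{proof}
\textit{Construction.} Label the nodes by distinct elements $x_i\in\F^*$ so that each cluster is a coset of the subgroup of order $n_I$. Then $x_i^{n_I}$ takes a constant value $y_l$ on cluster $l$, and the $y_l$ are distinct.

Let $\A$ be the associative $\F$-algebra with generators $\eta_1,\dots,\eta_{t-1},\xi_1,\dots,\xi_q$ of degree one and relations
\begin{equation*}
\xi_j^2=0,\qquad \xi_j\xi_{j'}+\xi_{j'}\xi_j=0,\qquad \xi_j\eta_b+\eta_b\xi_j=0 .
\end{equation*}
It is the graded tensor product of the free algebra on the $\eta_b$ and the exterior algebra on the $\xi_j$. A basis is given by the products of a word in the $\eta_b$ and an increasing product of distinct $\xi_j$. Hence its degree-$\mu$ part $\A_\mu$ has dimension $a_\mu$. Put
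\begin{equation*}
g_i=\sum_{b=1}^{t-1}x_i^{\,b}\,\eta_b+\sum_{j=1}^{q}x_i^{(L-j)n_I}\,\xi_j\in\A_1 .
\end{equation*}
The code consists of all $(X_1,\dots,X_n)\in\A_\mu^n$ satisfying
\begin{equation}\label{eq:checks}
\sum_{i=1}^nX_i=0,\qquad\sum_{i=1}^ng_iX_i=0 .
\end{equation}
By Proposition~\ref{prop:corner}(a), its dimension is at least $na_\mu-a_\mu-a_{\mu+1}=ka_\mu-\binom q{\mu+1}$.

\textit{Data collection.} Suppose that a nonzero codeword vanishes on $k$ nodes. Grade $\A$ by the number of factors $\xi_j$. Let $X_i'$ be the component of $X_i$ in the lowest grade at which some node is nonzero. In that grade, \eqref{eq:checks} reads
\begin{equation*}
\sum_iX_i'=0,\qquad\sum_{b=1}^{t-1}\eta_b\sum_ix_i^bX_i'=0 .
\end{equation*}
Left multiplications by the $\eta_b$ are injective and have independent images. Thus $\sum_ix_i^bX_i'=0$ for $0\le b\le t-1$. At most $t$ of the $X_i'$ are nonzero, so this Vandermonde system forces all of them to vanish, a contradiction. Hence any $k$ nodes determine the codeword.

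\textit{Repair.} Let node $f$ in cluster $l$ fail. The polynomial
\begin{equation*}
p_l(x)=\prod_{l'\ne l}(x^{n_I}-y_{l'})
\end{equation*}
takes a constant value $c_l\ne0$ on cluster $l$ and vanishes on all other nodes. The definition of $q$ gives $(L-q-1)n_I<t\le(L-q)n_I$. So the exponents occurring in $g_i$ are distinct, and they include every positive exponent occurring in $p_l$.

Let $\partial\eta_b$ be the coefficient of $x^b$ in $p_l$, and let $\partial\xi_j$ be the coefficient of $x^{(L-j)n_I}$. Extend $\partial$ to a linear map of degree $-1$ by $\partial1=0$ and
\begin{equation*}
\partial(uv)=(\partial u)v+(-1)^{\deg u}u\,\partial v .
\end{equation*}
This rule annihilates the defining relations, so $\partial$ is well defined on $\A$. By construction, $\partial g_i=p_l(x_i)-p_l(0)$.

Apply $\partial$ to the second equation of \eqref{eq:checks}. The first equation removes the term $p_l(0)$ and also gives $\partial X_f=-\sum_{i\ne f}\partial X_i$. We obtain
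\begin{equation}\label{eq:repair}
c_l\sum_{i\in\text{cluster }l}X_i=\sum_{i\ne f}(g_i-g_f)\,\partial X_i .
\end{equation}
The other nodes of cluster $l$ send $X_i$, and every node outside it sends $\partial X_i$. Then \eqref{eq:repair} yields $X_f$.

\textit{Bandwidth.} For a generator $g$ we have $\partial^2(gu)=g\,\partial^2u$, so $\partial^2=0$. Since $p_l$ is monic, $\partial\xi_1=1$, and therefore $\partial(\xi_1u)+\xi_1\partial u=u$. It follows that the kernel of $\partial$ on $\A_\mu$ equals $\partial\A_{\mu+1}$. The ranks $r_\mu$ of $\partial$ on $\A_\mu$ thus satisfy $r_0=0$ and $r_\mu+r_{\mu+1}=a_\mu$. By Proposition~\ref{prop:corner}(a), $r_\mu=b_\mu$.
\end{proof}

As an example, take $n=6$, $k=4$, $L=3$ and $\mu=1$, over $\F_7$ with $x_i=i$. The clusters are $\{1,6\},\{2,5\},\{3,4\}$. Node $i$ stores $X_i=u_i\eta_1+u_i'\xi_1+u_i''\xi_2$, and \eqref{eq:checks} consists of seven scalar equations, so a file of $11$ symbols is stored. For the first cluster, $p_1=x^4+x^2+1$, and each outside helper sends the single symbol $u_i'+u_i''$. Space sharing between the two extreme codes $\mu=0$ and $\mu=2$ stores only $10$ symbols with the same resources.

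\begin{lemma}\label{lem:converse}
Every linear exact-repair code satisfies $D\ge0$, $D\ge e$, and
\begin{equation}\label{eq:facet}
\beta_c\ge\sum_{w=1}^W\lambda_w\,(qe-wD),\qquad1\le W\le q-1 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:eD}, each claim is an upper bound on $\M$ with nonnegative coefficients of $\alpha$ and $\beta_c$. We may therefore round $\alpha$ and $\beta_c$ down to integers and use Propositions \ref{prop:ordered} and \ref{prop:deletion}. The bound $D\ge0$ is immediate, and $D\ge e$ follows from \eqref{eq:ordered} with $s=w=1$.

Let $\Gamma(w)=\sum_{h=0}^{q-1}G(h,w)$. Inequality \eqref{eq:ordered} with $s=q$, and the sum of \eqref{eq:deletion} over $1\le s\le q$, give
\begin{align}
qe-wD+t\,G(q,w)&\le\Gamma(w-1)-\Gamma(w),\label{eq:O}\\
(w+2)\Gamma(w)-w\Gamma(w+1)&\le(q-w-1)G(q,w)+wG(q,w+1).\label{eq:Del}
\end{align}
Fix $W$. For $j\ge2$, put $c_{j,w}=\binom{w-1}{j-2}$ for $w\geq1$ and $c_{j,0}=0$, and define
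\begin{equation*}
Y_j=\sum_{w=1}^Wc_{j,w}[\Gamma(w-1)-\Gamma(w)],\qquad
U_j=\sum_{w=1}^Wc_{j,w}G(q,w),\qquad
E_j=\sum_{w=1}^Wc_{j,w}(qe-wD).
\end{equation*}
By \eqref{eq:O},
\begin{equation}\label{eq:YUE}
Y_j\ge tU_j+E_j .
\end{equation}

Let $2\le j\le W$. Summation by parts gives
\begin{equation*}
Y_{j+1}=\sum_{w=1}^{W-1}c_{j,w}\Gamma(w)-c_{j+1,W}\Gamma(W).
\end{equation*}
Multiply \eqref{eq:Del} by $c_{j,w}$ and sum over $1\le w\le W-1$. Using $(w-1)c_{j,w-1}=(w-j+1)c_{j,w}=(j-1)c_{j+1,w}$, we get
\begin{equation*}
(j+1)\sum_{w=1}^{W-1}c_{j,w}\Gamma(w)-(j-1)c_{j+1,W}\Gamma(W)
\le(q-j)\sum_{w=1}^{W-1}c_{j,w}G(q,w)+(W-j+1)c_{j,W}G(q,W).
\end{equation*}
The left side is at least $(j+1)Y_{j+1}$, because $\Gamma(W)\ge0$. The right side is at most $(q-j)U_j$, because $W+1\le q$. Hence $Y_{j+1}/\binom q{j+1}\le U_j/\binom qj$, and \eqref{eq:YUE} becomes
\begin{equation*}
\frac{Y_j}{\binom qj}\ge t\,\frac{Y_{j+1}}{\binom q{j+1}}+\frac{E_j}{\binom qj},\qquad2\le j\le W .
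\end{equation*}
At the two ends of this recursion, $Y_2\le\Gamma(0)=\binom q2\beta_c$ and $Y_{W+1}\ge E_{W+1}$. Thus $\beta_c\ge\sum_{j=2}^{W+1}t^{j-2}E_j/\binom qj$, which is \eqref{eq:facet} by \eqref{eq:lambda}.
\end{proof}

\subsection{Main Theorem: Linear Exact-Repair Capacity}

\begin{theorem}\label{thm:main}
Let $n_I\le k<n$ and $\beta_I=\alpha$. As a function of $\kappa=\beta_c/\alpha$, the ratio $\Clin/\alpha$ is the piecewise linear interpolation of the points
\begin{equation*}
\Big(\kappa_\mu,\ k-\binom q{\mu+1}\Big/a_\mu\Big),\qquad0\le\mu\le q,
\end{equation*}
and it equals $k$ for $\kappa\ge1/t$. Equivalently, with $e=\alpha-t\beta_c$,
\begin{equation}\label{eq:main}
\Clin=k\alpha-\max\left\{0,\ e,\ \max_{1\le W\le q-1}\frac{qe\sum_{w=1}^W\lambda_w-\beta_c}{\sum_{w=1}^Ww\lambda_w}\right\},
\end{equation}
where the inner maximum is omitted if $q=1$.
\end{theorem}

\begin{proof}
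Lemma~\ref{lem:converse} shows that $\Clin$ is at most the right side of \eqref{eq:main}. At the $\mu$-th corner point, $qe-wD=(\mu+1-w)\binom q{\mu+1}$. By \eqref{eq:bmu}, inequality \eqref{eq:facet} is therefore an equality at the corner points $W-1$ and $W$. The inequality $D\ge e$ is an equality at the corner points $q-1$ and $q$.

If $\kappa_{W-1}\le\kappa\le\kappa_W$ for some $1\le W\le q$, then $(\alpha,\beta_c)$ is a nonnegative combination of $(a_{W-1},b_{W-1})$ and $(a_W,b_W)$. Independent copies of the two codes from Lemma~\ref{lem:code}, in proportions approaching this combination, approach the linear bound that is tight at both points. For $\kappa\ge1/t$, the code with $\mu=q$ attains $k\alpha$.
\end{proof}

\subsection{Relationship between $\Cex$ and $\Cf$}

We now drop linearity. For an arbitrary code and a transversal pair $(j,I)$, redefine the overlap as
\begin{equation}\label{eq:GW}
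G_j(I,w)=\sup_Z\Big[\sum_{i\in I}\mathrm I(S_{j\to i};Z)-w\,\mathrm I(X_j;Z)\Big].
\end{equation}
Here $\mathrm I(\cdot\,;\cdot)$ is mutual information, and $Z$ ranges over finite-valued random variables jointly distributed with $X_j$. This is a functional of Gray--Wyner type \cite{gray}. Again let $G(s,w)$ be the average over transversal pairs of size $s$. A constant $Z$ and the data processing inequality show that
\begin{equation}\label{eq:Gprop}
G(s,w)\ge0,\qquad G(s,0)\le s\beta_c,\qquad G(s,w)=0\ \text{ for }w\ge s .
\end{equation}

\begin{prop}\label{prop:IT}
With the overlap \eqref{eq:GW}, inequality \eqref{eq:ordered} holds for every exact-repair code, for all $1\le s\le q$ and $w\ge1$.
\end{prop}

\begin{proof}
Fix a selection and rename $i_1,\dots,i_s$ as $1,\dots,s$. Let $J=K\setminus\{1,\dots,s\}$. The set $J$ contains all the other nodes in the clusters of $1,\dots,s$.

For each $j\in R=\{1,\dots,s\}\cup P$, generate a finite-valued $Z_j$ from $X_j$ by an arbitrary channel, independently given the file. Put $Z=(Z_j)_{j\in R}$ and
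\begin{equation*}
V_j=(Z,X_J,X_1,\dots,X_{j-1}),\qquad\Sigma=\sum_{j=1}^sH(X_j\mid V_j).
\end{equation*}
By the chain rule and data collection, $\Sigma=H(F\mid Z,X_J)$. Conditional independence gives $\mathrm I(F;Z)\le\sum_{j\in R}\mathrm I(X_j;Z_j)$, and $H(X_J)\le(k-s)\alpha$. Hence
\begin{equation}\label{eq:a}
\Sigma\ge s\alpha-D-\sum_{j\in R}\mathrm I(X_j;Z_j).
\end{equation}

Let $i\le s$. The variable $V_i$ determines all messages to $i$ except those from $i+1,\dots,s$ and from $P$. Exact repair and the chain rule give
\begin{equation*}
H(X_i\mid V_i)\le\sum_{p\in P}H(S_{p\to i}\mid Z_p)
+\sum_{j=i+1}^s\mathrm I(X_i;S_{j\to i}\mid V_i,S_{i+1\to i},\dots,S_{j-1\to i}).
\end{equation*}
In the $j$-th term, the conditioning includes $Z_j$. Together with $X_i$, it is a function of $V_j$. So this term is at most $H(S_{j\to i}\mid Z_j)-H(S_{j\to i}\mid V_j)$. Summing over $i$,
\begin{equation}\label{eq:b}
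\Sigma\le st\beta_c-\sum_{p\in P}\sum_{i\le s}\mathrm I(S_{p\to i};Z_p)
+\sum_{i<j\le s}\big[\mathrm I(S_{j\to i};V_j)-\mathrm I(S_{j\to i};Z_j)\big].
\end{equation}
Using $V_j$ as the auxiliary variable in \eqref{eq:GW}, we also have
\begin{equation}\label{eq:c}
\sum_{i<j}\mathrm I(S_{j\to i};V_j)\le G_j(I_{j-1},w-1)+(w-1)\big[\alpha-H(X_j\mid V_j)\big].
\end{equation}

Substitute \eqref{eq:c} into \eqref{eq:b}, collect the terms $w\Sigma$ on the left, and apply \eqref{eq:a}. Then take the supremum over each $Z_j$ separately. This gives
\begin{equation*}
se-wD+\sum_{p\in P}G_p(I_s,w)+\sum_{j=1}^sG_j(I_{j-1},w)\le\sum_{j=1}^sG_j(I_{j-1},w-1).
\end{equation*}
Averaging over selections completes the proof.
\end{proof}

For $j\ge1$, define
\begin{equation*}
\rho_j=\frac{1+t+\dots+t^{j-2}}{1+t+\dots+t^{j-1}},
\end{equation*}
so that $\rho_1=0$ and $\rho_j$ increases with $j$. By Proposition~\ref{prop:corner}, $\kappa_1=1/(t+q-1)$ and $\kappa_{q-1}=\rho_q$.

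\begin{theorem}\label{thm:nonlinear}
Let $n_I\le k<n$, $\beta_I=\alpha$ and $\kappa=\beta_c/\alpha$.

\emph{(a)} $\Cex=\Cf$ if and only if $\kappa\le1/(t+q-1)$ or $\kappa\ge\rho_q$. In these cases $\Clin=\Cf$ as well.

\emph{(b)} $\Cex=\Clin$ if $\kappa\le\kappa_1$, or if $q\ge2$ and $\kappa\ge\kappa_{q-2}$. If $q\le3$, then $\Cex=\Clin$ for all $\kappa$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:IT} and \eqref{eq:Gprop} give two families of bounds for arbitrary codes. Taking $w=s-1$ in \eqref{eq:ordered} yields $G(s-1,s-2)\ge tG(s,s-1)+se-(s-1)D$ for $2\le s\le q$. By iteration,
\begin{equation}\label{eq:I1}
\beta_c\ge\sum_{s=2}^ut^{s-2}\big[se-(s-1)D\big],\qquad2\le u\le q .
\end{equation}
Adding \eqref{eq:ordered} for $w=1$ and $w=2$ yields
\begin{equation}\label{eq:I2}
\binom s2\beta_c\ge2se-3D,\qquad1\le s\le q .
\end{equation}

(a) For $\kappa\le\kappa_1$, formula \eqref{eq:cut} is $k\alpha-qe+\binom q2\beta_c$. This is attained at the corner points $0$ and $1$, so $\Clin=\Cf$. For $\kappa\ge\kappa_{q-1}$, Theorem~\ref{thm:main} gives $\Clin=k\alpha-e^+\ge\Cf$.

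Now let $\kappa_1<\kappa<\kappa_{q-1}$, which requires $q\ge3$. Scale so that $\beta_c=1$. Then $1/b_{q-1}<e<q-1$, where $b_{q-1}=1+t+\dots+t^{q-2}$. We show that the functional value $D=\sum_{j<q}(e-j)^+$ violates one of the bounds above. These bounds are continuous in $\M$, so this proves $\Cex<\Cf$.
\begin{itemize}
\item If $e\le1$, then $D=e$. The right side of \eqref{eq:I1} with $u=q$ is $e\,b_{q-1}>1$.
\item If $1<e<2$, then $D=2e-1$. The right side of \eqref{eq:I1} with $u=3$ is $1+t(2-e)>1$.
\item If $2\le e<q-1$, let $s=\lfloor e\rfloor+2$, so that $4\le s\le q$. Then $D=(s-1)e-\binom{s-1}2$, and $2se-3D-\binom s2=(s-3)(s-1-e)>0$. This violates \eqref{eq:I2}.
\end{itemize}

(b) By (a), only the segment $\kappa_{q-2}\le\kappa\le\kappa_{q-1}$ with $q\ge2$ remains. At the corner points $q-2$ and $q-1$, the pair $(e,D)$ is $(q-1,q)$ and $(1,1)$, respectively. By the first equality in \eqref{eq:bmu}, inequality \eqref{eq:I1} with $u=q$ is tight at both points. It therefore gives $\Cex\le\Clin$ on this segment. For $q\le3$, the ranges now covered include every $\kappa$.
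\end{proof}

\section{Discussion on Feasible $(\alpha,\gamma_I,\gamma_c)$}

\subsection{Minimum-Storage Point for $0<\kappa<1/(n-k)$}

Following \cite{sohnJ}, fix the ratio $\kappa=\beta_c/\beta_I$, allow any $\beta_I\le\alpha$, and minimize first $\alpha$ and then $\gamma=\gamma_I+\gamma_c$. Let $c(\kappa)=\Clin(1,1,\kappa)$ be the function given in Theorem~\ref{thm:main}.

\begin{corollary}
Let $n_I\ge2$ and $0<\kappa<1/(n-k)$. The minimum-storage point of linear exact-repair codes for a file of size $\M$ is
\begin{equation*}
\alpha=\frac{\M}{c(\kappa)},\qquad\gamma=\big[n_I-1+(n-n_I)\kappa\big]\frac{\M}{c(\kappa)} .
\end{equation*}
It equals the functional minimum-storage point unless $1/(t+q-1)<\kappa<\rho_q$. In that interval no sequence of exact-repair codes, linear or not, approaches the functional point.
\end{corollary}

\begin{proof}
We have $\Clin(\alpha,\beta_I,\kappa\beta_I)\le\alpha\,c(\kappa\beta_I/\alpha)$, with equality for $\beta_I=\alpha$. By \eqref{eq:main}, $c$ is strictly increasing on $[0,1/t]$. So the least $\alpha$ is $\M/c(\kappa)$, and it requires $\beta_I=\alpha$. The same argument applied to \eqref{eq:cut} gives $\alpha=\beta_I=\M/\Cf(1,1,\kappa)$ under functional repair. By monotonicity, the least $\alpha$ for arbitrary exact-repair codes is $\M/\Cex(1,1,\kappa)$. Theorem~\ref{thm:nonlinear}(a) now gives the remaining claims.
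\end{proof}

\subsection{Effect of $\gamma_I$ on $\gamma_c$}

It was observed in \cite{sohn} that, for $\alpha$ close to $\M/k$, intra-cluster bandwidth does not reduce cross-cluster traffic. Exact repair can behave differently.

\begin{corollary}
Let $n_I\ge2$, $q\ge2$ and $\rho_q\le\beta_c/\alpha<\rho_k$. Then $\Cf=(k-1)\alpha+t\beta_c$ for every $\beta_I\in[\beta_c,\alpha]$, while
\begin{equation*}
\Cex(\alpha,\beta_c,\beta_c)<\Cex(\alpha,\alpha,\beta_c)=(k-1)\alpha+t\beta_c .
\end{equation*}
\end{corollary}

\begin{proof}
Here $1/(t+1)=\rho_2\le\beta_c/\alpha<1/t$, so $0<e\le\beta_c$. For $\beta_I=\beta_c$ the system is the non-clustered one, which is our model with clusters of size one and with $k$ in place of $q$. Formula \eqref{eq:cut} gives $k\alpha-e$ at both ends of the range of $\beta_I$, and $\Cf$ is monotone in $\beta_I$. Now apply Theorem~\ref{thm:nonlinear}(a) to both systems, noting that $1/(t+k-1)<\rho_2$.
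\end{proof}

For a numerical comparison, take the parameters $n=100$, $k=85$, $L=10$, $\M=85$ used in \cite{sohn}. Without extra storage ($\alpha=1$), the least cross-cluster traffic is $\gamma_c=6$. With one percent of extra storage ($\alpha=1.01$), it is as follows.

\begin{center}
\begin{tabular}{lc}
\hline
Scheme & $\gamma_c$\\
\hline
Optimal linear exact repair with $\beta_I=\beta_c$ \cite{cascade,tianLin} & 5.52\\
Space sharing between the extreme codes $\mu=0$ and $\mu=q$ & 5.42\\
Optimal linear exact repair with $\beta_I=\alpha$ (Theorem~\ref{thm:main}) & 4.74\\
Functional repair with $\beta_I=\alpha$ \cite{sohn} & 4.47\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

For clustered storage with abundant intra-cluster bandwidth, this paper determined the trade-off between node storage and cross-cluster traffic for linear exact-repair codes, with an explicit code at every corner point. It also determined, for arbitrary codes, the bandwidths at which exact repair reaches the functional-repair capacity. Together these results settle the minimum-storage point of linear codes for $0<\kappa<1/(n-k)$.

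Two questions are not answered here. One is whether nonlinear codes can exceed \eqref{eq:main} when $q\ge4$ and $\kappa_1<\kappa<\kappa_{q-2}$. The other is the exact-repair capacity for intermediate intra-cluster bandwidths $\beta_c<\beta_I<\alpha$. Our converse bounds remain valid there, but need not be tight.

\end{document}
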